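\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\children}{\mathit{children}}
\newcommand{\parents}{\mathit{parents}}
\newcommand{\leaves}{\mathit{leaves}}
\newcommand{\pool}{\mathit{pool}}
\newcommand{\rep}{\mathit{rep}}

\begin{document}
\title{Recognizing Hierarchically-Structured Concepts:\\ Exact Limits on the Robustness Gained from Overlap and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lynch and Mallmann-Trenn added overlap and feedback to their model of hierarchical concept recognition. We determine how much robustness these two features can provide. Suppose that each leaf of a top-level concept is visible independently with probability $p$. For every fixed branching factor $k$, support threshold $r\le 1-1/k$, overlap $o<r$ and feedback strength $f$, we find the exact critical value of $p$. Above it, suitable deep hierarchies are recognized with probability tending to $1$. At or below it, this is impossible for every hierarchy and every network that meets the recognition specification.

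As $k$ grows, with $rk$ and $ok$ integers, the critical value tends to $r$ for trees. With overlap alone it tends to $\max\{\frac{r-o}{1-o},1-\frac1j\}$, where $j=\lceil\frac1{1-r}\rceil-1$. With overlap and any positive feedback it tends to $\frac{r-o}{1-o}$. For fixed $p$ strictly between the limiting value and $r$, recognition requires $\Theta(k)$ levels and a leaf with $k^{\Theta(k)}$ parents, and these suffice. We also find the exact density of random extraneous inputs that top-level concepts are guaranteed to tolerate.
\end{abstract}

\tableofcontents

\section{Introduction}

Lynch and Mallmann-Trenn~\cite{LM21,LM23} study how a spiking neural network can recognize a concept from some of its parts. Each concept has $k$ children, and is supported when an $r$-fraction of them are. In~\cite{LM23}, a concept may share an $o$-fraction of its children with other concepts, and a supported parent lends weight $f$ to each of its children. That paper builds networks that recognize the supported concepts, and bounds their running time. It does not measure how much more missing input can be tolerated as a result.

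Here we measure this exactly. We show a top-level concept through a random screen that lets each leaf through with probability $p$. We ask for the critical value of $p$ above which there are arbitrarily deep hierarchies that are recognized with probability tending to $1$. Theorem~\ref{th:main} gives this value for every $k$, $f$ and $o<r\le 1-1/k$. The table lists its limit for large $k$ (with $rk$ and $ok$ integers), and its exact value for the parameters of the restaurant example in~\cite[Appendix A]{LM23}.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
 & limit as $k\to\infty$ & $k=4,\ r=\frac34,\ o=\frac12$\\ \hline
trees, with or without feedback & $r$ & $\frac{1+\sqrt{13}}6\approx0.768$\\
overlap, no feedback & $\max\{\frac{r-o}{1-o},\,1-\frac1j\}$, \ $j=\lceil\frac1{1-r}\rceil-1$ & $\frac23$\\
overlap, any feedback $f>0$ & $\frac{r-o}{1-o}$ & $0$
\end{tabular}
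\end{center}

So feedback alone gains nothing for top-level concepts. Overlap alone gains something, but for $r>1/2$ it meets a barrier at one of the values $\frac12,\frac23,\frac34,\dots$, which further overlap does not move. Arbitrarily weak feedback removes that barrier, at a cost of two time steps.

These are best-case values over hierarchies. The hierarchies that approach them are far from natural, and we prove that this is unavoidable: for large $k$, beating the value $r$ by any constant requires a leaf with $k^{\Omega(k)}$ parents.

\paragraph{Motivation:}
Feedback is introduced in~\cite{LM23} as a way to cope with occlusion, so it is natural to ask how much occlusion it can overcome. The question also has a second reading. If the random input is noise, then recognition is a false alarm, and a lower critical value is a defect. In this reading our results address two questions that~\cite{LM23} leaves open: the effect of extraneous inputs, and whether showing one concept can trigger another in a network with feedback.

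The first row of the table is classical. It is the amplification phenomenon of Moore and Shannon~\cite{MS56}, which was used by Valiant~\cite{V84} and brought to models of the cortex by Papadimitriou, Petti and Vempala~\cite{PPV16}. Lynch~\cite{L24} treats random neuron failures for tree hierarchies, and Heydenreich, Hirsch and L\"owe~\cite{HHL26} analyze retrieval of overlapping concepts in a different, Hopfield-type model. We know of no earlier result giving the second or third row.

Our main borrowed tool is the link between formulas of threshold gates and families in which any $j$ sets intersect. It is due to Hirt and Maurer~\cite{HM00} and Cohen et al.~\cite{C13}, and was developed by Kozachinskiy and Podolskii~\cite{KP20}. Their formulas reuse inputs freely. A concept hierarchy cannot do this, because a $(1-o)$-fraction of the children of every concept must be used nowhere else. The new work is to find exactly what survives this restriction, and what feedback adds.

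\paragraph{Paper contents:}
Sections~\ref{sec:data} and~\ref{sec:net} recall the data and network models. Section~\ref{sec:problem} defines the problem and states the main theorem. Section~\ref{sec:limits} proves the impossibility results. Sections~\ref{sec:ff} and~\ref{sec:fb} construct matching hierarchies, first for feed-forward networks and then for networks with feedback. Section~\ref{sec:cost} bounds the number of levels and parents needed. Section~\ref{sec:extra} treats extraneous inputs, and Section~\ref{sec:concl} concludes.

\paragraph{Contributions:}
Under the assumption $o<r\le1-1/k$, we prove:
\begin{enumerate}
\item The exact critical density for top-level concepts, with and without feedback, for each finite $k$ (Theorem~\ref{th:main}).
\item Matching bounds of $\Theta(k)$ levels and $k^{\Theta(k)}$ parents for recognition at a fixed density strictly between the limiting critical value and $r$ (Theorem~\ref{th:cost}).
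\item A version of~\cite[Theorem 5.4]{LM23} for networks with feedback when $rk>1$, and the exact worst-case probability that random extraneous inputs trigger a wrong top-level concept (Theorems~\ref{th:clean} and~\ref{th:noise}).
\end{enumerate}

\section{Data Models}\label{sec:data}

\subsection{Preliminaries}

The parameters are an integer $k\ge2$, a top level $L\ge1$ (called $\ell_{\max}$ in~\cite{LM23}), and reals $f\ge0$ and
\[0\le o<r\le 1-1/k.\]
The condition $o<r$ is the one in~\cite[Theorem 5.4]{LM23}. The condition $r\le1-1/k$ allows at least one child to be missing. We put
\[a=\lceil rk\rceil,\qquad d=k-a,\qquad s=\lfloor ok\rfloor,\qquad K=k-s,\qquad A=a-s=K-d.\]
Thus a concept needs $a$ children, may miss $d$, and may share $s$. Note that $d\ge1$ and $A\ge1$.

For an integer $\kappa>d$, define
\[g_\kappa(x)=\Pr[\mathrm{Bin}(\kappa,x)\ge\kappa-d],\qquad j_\kappa=\lfloor(\kappa-1)/d\rfloor .\]
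Then $j_\kappa d<\kappa\le(j_\kappa+1)d$. We write $g_\kappa^t$ for the $t$-fold iterate of $g_\kappa$. Since $d+1$ failures include at least two,
\begin{equation}\label{eq:square}
1-g_k(1-y)\le k^2y^2 .
\end{equation}
The following fact is standard~\cite{MS56}.

\begin{lemma}\label{lem:fix}
There is a unique $\pi_\kappa\in[0,1)$ such that $g_\kappa(x)<x$ on $(0,\pi_\kappa)$ and $g_\kappa(x)>x$ on $(\pi_\kappa,1)$. The iterates $g^t_\kappa(x)$ decrease to $0$ on the first interval and increase to $1$ on the second.
\end{lemma}
\begin{proof}
If $\kappa=d+1$, then $g_\kappa(x)=1-(1-x)^\kappa$ and $\pi_\kappa=0$. Otherwise $g_\kappa'(x)$ is a positive multiple of $x^{\kappa-d-1}(1-x)^d$. This vanishes at $0$ and $1$, so $g_\kappa(x)-x$ is negative near $0$ and positive near $1$. Also $g'_\kappa$ takes the value $1$ at most twice in $(0,1)$, so by Rolle's theorem $g_\kappa(x)-x$ has only one zero there. The iterates are monotone and converge to fixed points.
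\end{proof}

We use Hoeffding's inequality: $\mathrm{Bin}(m,x)$ deviates from $mx$ by at least $\delta m$ in a given direction with probability at most $e^{-2\delta^2m}$.

\subsection{Concept Hierarchies}

A \emph{concept hierarchy} consists of disjoint finite sets $C_0,\dots,C_L$, with $|C_L|=k$. Each $c\in C_\ell$ with $\ell\ge1$ has a set $\children(c)\subseteq C_{\ell-1}$ of size $k$. A child is \emph{shared} if it has more than one parent, and \emph{private} otherwise. The \emph{limited-overlap property} requires every concept to have at most $s$ shared children. Tree hierarchies are the case $s=0$.

Level $0$ concepts are \emph{leaves}. A concept counts as its own descendant, and $\leaves(c)$ is the set of level $0$ descendants of $c$. In the hierarchies that we construct, every concept below the top has a parent, so each level has at most $k^{L+1}$ concepts.

\subsection{Support}

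\begin{definition}[\cite{LM23}]
Given $B\subseteq C_0$, let $S(0)=B$. Obtain $S(t)$ from $S(t-1)$ by adding each concept $c$ of level at least $1$ for which
\[|\children(c)\cap S(t-1)|+f\,|\parents(c)\cap S(t-1)|\ge rk .\]
The concepts in $\supp_{r,f}(B)=\bigcup_tS(t)$ are \emph{supported}.
\end{definition}

We call a concept \emph{active} if it lies in $\supp_{r,0}(B)$. So a leaf is active when it is in $B$, and any other concept is active when at least $a$ of its children are. Activity depends only on descendants. By induction, an active concept of level $\ell$ lies in $S(\ell)$, for every $f$.

\section{Network Models}\label{sec:net}

A network has a neuron $\rep(c)$ for each concept $c$. We say that it \emph{reports} $c$ if $\rep(c)$ fires: at the designated time in a feed-forward network, or at any time in a network with feedback. For $r_1\le r_2$, the network \emph{$(r_1,r_2,f)$-recognizes} the hierarchy if, on each input $B$, it reports every concept in $\supp_{r_2,f}(B)$ and none outside $\supp_{r_1,f}(B)$. The specification for feed-forward networks is the case $f=0$.

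The basic network of~\cite{LM23} has an edge of weight $1$ from each child to each of its parents, an edge of weight $f$ in the other direction, and a firing threshold $rk$ with $r\in[r_1,r_2]$. If $B$ is presented from time $0$ on, then $\rep(c)$ fires at time $t$ exactly when $c\in S(t)$~\cite[Lemma 6.4]{LM23}.

Now take $r=r_1$. Every network that meets the specification reports only supported concepts, whatever its size, architecture or weights. The basic network reports all of them. So the best achievable probability of reporting $c$ is the probability that $c$ is supported, and we work with support from here on.

\section{Problem Statements}\label{sec:problem}

Let $0<p<1$. A \emph{$p$-random subset} of a set contains each element independently with probability $p$.

\begin{definition}
For a top-level concept $c$, let $R(c,p)$ be the probability that $c\in\supp_{r,f}(B)$, where $B$ is a $p$-random subset of $\leaves(c)$.
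\end{definition}

\begin{theorem}\label{th:main}
Assume $0\le o<r\le1-1/k$, and let
\[\theta=\begin{cases}\max\{\pi_K,\ 1-1/j_k\}&\text{if }f=0,\\ \pi_K&\text{if }f>0.\end{cases}\]
\begin{enumerate}
\item If $p\le\theta$, then $R(c,p)\le\theta<1$ for every top-level concept $c$ of every hierarchy. If $p<\pi_K$, then moreover $R(c,p)\le g_K^L(p)$, which tends to $0$ as $L\to\infty$.
\item If $p>\theta$, then there is an $H=H(k,r,o,f,p)$ with the following property. For each $L\ge H$, there is a hierarchy with top level $L$ in which every top-level concept $c$ satisfies
\[R(c,p)\ge1-2^{-2^{L-H}}.\]
The same bound holds for the probability that $c\in S(L+2)$.
\end{enumerate}
\end{theorem}

For trees, $\theta=\pi_k$ for every $f$, by Corollary~\ref{cor:pi} below. For $k=4$, $r=3/4$ and $o=1/2$, we have $d=1$, $j_4=3$, $K=2$, $\pi_2=0$ and $\pi_4=(1+\sqrt{13})/6$. This gives the last column of the table.

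The \emph{large-$k$ regime} fixes $f$ and rationals $0<o<r<1$, and lets $k\to\infty$ through values for which $rk$ and $ok$ are integers. Put
\[\bar r=\frac AK=\frac{r-o}{1-o}.\]
Then $j_k=\lceil\frac1{1-r}\rceil-1$ and $j_K=\lceil\frac1{1-\bar r}\rceil-1$ do not depend on $k$. By the law of large numbers and Lemma~\ref{lem:fix}, $\pi_k\to r$ and $\pi_K\to\bar r$. So $\theta$ tends to the value in the middle column of the table. We call this limit $\theta_\infty$, and note that $\theta_\infty<r$.

\section{Limits on Recognition}\label{sec:limits}

\subsection{A Bound for All Feedback Strengths}

Fix a top-level concept $c$. For each non-leaf concept, choose $K$ of its private children. The concepts reached from $c$ through chosen children form the \emph{private tree} $T$. Each node of $T$ other than $c$ has just one parent in the whole hierarchy, so $T$ is a complete $K$-ary tree of height $L$.

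Call a node of $T$ \emph{early} if it belongs to some $S(t)$ that contains no parent of it. The root $c$ is early exactly when it is supported. The next lemma adapts~\cite[Lemma 2.9]{LM23} from trees to hierarchies with overlap.

\begin{lemma}\label{lem:early}
Let $v$ be an early node of $T$ of level at least $1$. Then at least $A$ children of $v$ in $T$ are early. If $v$ has level $1$, then at least $a$ children of $v$ are in $B$.
\end{lemma}
\begin{proof}
Let $t\ge1$ be the first time with $v\in S(t)$. Since $v$ is early, no parent of $v$ is in $S(t-1)$. So at least $a$ children of $v$ are in $S(t-1)$. If they are leaves, then they are in $B$. At most $s$ of them lie outside $T$. Each of the others has $v$ as its only parent, and $v\notin S(t-1)$, so it is early.
\end{proof}

\begin{theorem}\label{th:private}
Let $B\subseteq C_0$ be a random set whose intersection with the leaves of $T$ is $p$-random. Then, for every $f\ge0$, $c$ is supported with probability at most $g_K^L(p)$.
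\end{theorem}
\begin{proof}
Call a leaf of $T$ good if it is in $B$, and an inner node good if at least $A=K-d$ of its children in $T$ are good. By Lemma~\ref{lem:early} and induction on the level, early nodes are good. Disjoint subtrees of $T$ are independent, so the root is good with probability $g_K^L(p)$.
\end{proof}

\subsection{A Further Bound for Feed-Forward Networks}

The second obstruction holds no matter how much is shared. It rests on the intersection property of threshold gates used in~\cite{HM00,C13}.

\begin{lemma}\label{lem:intersect}
Consider a finite layered graph in which each non-leaf has $\kappa>d$ children. Mark a $p$-random set of leaves, and mark a non-leaf when all but at most $d$ of its children are marked. If $p\le1-1/j_\kappa$, then each node is marked with probability at most $1-1/j_\kappa$.
\end{lemma}
\begin{proof}
Write $J=j_\kappa$. By monotonicity we may assume $p=1-1/J$. Color the leaves independently and uniformly with $J$ colors, and let $B_i$ be the set of leaves whose color is not $i$. Each $B_i$ is $p$-random, and no leaf lies in all of them.

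Suppose that a non-leaf is marked under each of $B_1,\dots,B_J$. Since $Jd<\kappa$, one of its children is also marked under each of them. Descending, we reach a leaf in every $B_i$, which is impossible. So each node is marked under at most $J-1$ of the $J$ sets. Now take expectations.
\end{proof}

\begin{corollary}\label{cor:pi}
$\pi_\kappa\ge1-1/j_\kappa$.
\end{corollary}
\begin{proof}
Otherwise take $p=1-1/j_\kappa>\pi_\kappa$. The root of a complete $\kappa$-ary tree of height $t$ is marked with probability $g_\kappa^t(p)\to1$, contradicting Lemma~\ref{lem:intersect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, Part 1]
If $p\le\pi_K$, then Theorem~\ref{th:private} gives $R(c,p)\le g_K^L(p)\le p\le\theta$, and Lemma~\ref{lem:fix} gives the limit. If $\pi_K<p\le\theta$, then $f=0$ and $\theta=1-1/j_k$. Apply Lemma~\ref{lem:intersect} with $\kappa=k$.
\end{proof}

\section{Optimal Hierarchies for Feed-Forward Networks}\label{sec:ff}

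Theorem~\ref{th:private} would be tight if the shared children of all nodes of the private tree were always active. For any one choice of shared children, this happens only with small probability. So we build many alternative choices, in such a way that any $j_k$ typical inputs have a common choice that works. We then combine the alternatives by a formula. The lemmas are stated generally enough to be reused in Section~\ref{sec:fb}.

\subsection{Modules and Patterns}

Put $\epsilon=1/(4k^2)$. A \emph{module} of height $H$ is defined like a hierarchy with top level $H$, except that it consists of a single top-level concept, its \emph{root}, and the descendants of that root. It is \emph{reliable} if the root lies in $S(H+2)$ with probability at least $1-2\epsilon$, when $B$ is a $p$-random subset of its leaves.

\begin{lemma}\label{lem:module}
If there is a reliable module of height $H$, then the conclusion of Theorem~\ref{th:main}, Part 2, holds with this $H$.
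\end{lemma}
\begin{proof}
Take $k$ disjoint complete $k$-ary trees of height $L-H$, and make each bottom node the root of its own copy of the module. Consider one of these trees. Say that a copy succeeds if, considered alone, it has its root in $S(H+2)$. The copies succeed independently, and the concepts added above them can only enlarge the sets $S(t)$.

Say that a higher node succeeds if at least $a$ of its children do. A successful node of level $H+t$ lies in $S(H+t+2)$. Its failure probability $y_t$ satisfies $k^2y_0\le1/2$ and, by~\eqref{eq:square}, $k^2y_{t+1}\le(k^2y_t)^2$. Hence $y_t\le2^{-2^t}$.
\end{proof}

If $s=0$ and $p>\theta=\pi_k$, then a tall enough complete $k$-ary tree is a reliable module, for every $f$. So in the rest of this section and in Section~\ref{sec:fb} we assume $s\ge1$.

We build modules by creating concepts one after another. Some are declared \emph{public}, and only these will ever have more than one parent.

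\begin{definition}
The only \emph{pattern} of level $0$ is the symbol $*$. A pattern of level $\ell\ge1$ is a list $(U;P_1,\dots,P_{k-|U|})$, where $U$ is a set of at most $s$ existing public concepts of level $\ell-1$, and the $P_i$ are patterns of level $\ell-1$.

An \emph{instance} of $*$ is a new leaf. An instance of $(U;P_1,\dots,P_{k-|U|})$ is a new concept whose children are the members of $U$ and one new instance of each $P_i$.
\end{definition}

Every concept has at most $s$ public children, so the limited-overlap property holds automatically. Different instances of a pattern have disjoint sets of new leaves. We write $[P]$ for $(\emptyset;P,\dots,P)$, and $[P]^u$ for the result of applying this operation $u$ times.

\subsection{Pools and Chains}\label{sec:pools}

Fix an integer $J\ge1$, and assume $p>\max\{\pi_K,1-1/J\}$. Choose $\gamma$ with $1-1/J<\gamma<p$. The numbers $p_i=g_K^i(p)$ increase to $1$, so we can choose $h\ge1$ with $p_h>\pi_k$. Choose integers $m_0,\dots,m_{h-1}$, in this order, so large that
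\begin{equation}\label{eq:m}
(1-J(1-\gamma))\,m_i\ge s\qquad\text{and}\qquad N_i\,e^{-2(p-\gamma)^2m_i}\le\epsilon/h,\qquad\text{where } N_i=\prod_{l<i}\binom{m_l}{s}.
\end{equation}

We now define \emph{chains} $\sigma$ and their patterns $P_\sigma$. The empty sequence is the only chain of length $0$, and its pattern is $*$. For $i=0,\dots,h-1$ in turn, and for each chain $\sigma$ of length $i$, do the following.
\begin{enumerate}
\item Create $m_i$ instances of $P_\sigma$ and declare them public. They form $\pool(\sigma)$.
\item For each $s$-element subset $U$ of $\pool(\sigma)$, the sequence $\sigma U$ is a chain of length $i+1$. Its pattern is $P_{\sigma U}=(U;P_\sigma,\dots,P_\sigma)$, with $K$ copies of $P_\sigma$.
\end{enumerate}
There are $N_i$ chains of length $i$, and their patterns have level $i$. Chains of length $h$ are \emph{complete}. Let $X$ be the set of all leaves created in this process.

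A chain $(U_0,\dots,U_{i-1})$ is \emph{live} if all members of $U_0,\dots,U_{i-1}$ are active. This depends only on $x=B\cap X$. Call $x\subseteq X$ \emph{typical} if, for each $i<h$ and each live chain $\sigma$ of length $i$, at least $\gamma m_i$ members of $\pool(\sigma)$ are active. Let $\mathcal F$ be the family of typical sets.

For a complete chain $\sigma$, we call an instance of a pattern $[P_\sigma]^u$ a \emph{detector} for $\sigma$. Put $\delta_u=1-g_k^u(p_h)$. Since $p_h>\pi_k$, the numbers $\delta_u$ decrease to $0$.

\begin{lemma}\label{lem:pools}
Let $B$ be a $p$-random set of leaves.
\begin{enumerate}
\item $B\cap X$ is typical with probability at least $1-\epsilon$.
\item For any $J$ typical sets, not necessarily distinct, some complete chain is live for all of them.
\item Condition on any value of $B\cap X$ for which the complete chain $\sigma$ is live. Then an instance of $[P_\sigma]^u$ is active with probability $1-\delta_u$.
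\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma$ have length $i$. Condition on the leaves created for pools of chains shorter than $i$. These determine whether $\sigma$ is live; suppose that it is. An instance of $P_\sigma$ has $i$ levels of new non-leaf concepts. Each of them has $s$ active public children, so it is active exactly when at least $A$ of its $K$ new children are. Hence the instance is active with probability $p_i\ge p$, and different instances are independent.

For $i<h$, Hoeffding's inequality shows that fewer than $\gamma m_i$ members of $\pool(\sigma)$ are active with probability at most $e^{-2(p-\gamma)^2m_i}$. A union bound and~\eqref{eq:m} give Property 1. For $i=h$, an instance of $[P_\sigma]^u$ is a complete $k$-ary tree over independent instances of $P_\sigma$. This gives Property 3.

For Property 2, the empty chain is live for all $J$ sets. Suppose that $\sigma$, of length $i<h$, is live for all of them. Each set leaves at most $(1-\gamma)m_i$ members of $\pool(\sigma)$ inactive. By~\eqref{eq:m}, some $s$ members are active for all $J$ sets. These members extend $\sigma$ to a longer common live chain.
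\end{proof}

\subsection{Combining the Chains}

Consider a complete $\kappa$-ary tree whose bottom nodes are labeled by complete chains. Given $x\subseteq X$, mark a bottom node if its label is live for $x$, and mark an inner node if all but at most $d$ of its children are marked. The tree \emph{accepts} $x$ if its root is marked. The proof of the next lemma is the recursion of~\cite{HM00,C13}, in the balanced form described in~\cite[Section 1.5]{KP20}.

\begin{lemma}\label{lem:combine}
Suppose that $J=j_\kappa$. Then some labeled complete $\kappa$-ary tree of height $D=J|X|$ accepts every typical set.
\end{lemma}
\begin{proof}
We prove by induction on $t$ that, if $\mathcal G\subseteq\mathcal F$ and $|\mathcal G|-J<(1+1/J)^t$, then some tree of height $t$ accepts all members of $\mathcal G$. This suffices, because $(1+1/J)^D\ge2^{|X|}\ge|\mathcal F|$.

For $t=0$ we have $|\mathcal G|\le J$, and Lemma~\ref{lem:pools} provides a common live label.

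For $t\ge1$, split $\mathcal G$ into parts $\mathcal G_0,\dots,\mathcal G_J$, each of size at least $\lfloor|\mathcal G|/(J+1)\rfloor\ge(|\mathcal G|-J)/(J+1)$. Then
\[|\mathcal G\setminus\mathcal G_i|-J\le\frac J{J+1}\,(|\mathcal G|-J)<(1+1/J)^{t-1}.\]
Since $(J+1)d\ge\kappa$, the children of the root can be split into $J+1$ groups of size at most $d$. Below each child in group $i$, place a tree of height $t-1$ that accepts $\mathcal G\setminus\mathcal G_i$. A set in $\mathcal G_i$ is accepted by all children outside group $i$, and hence by the root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, Part 2, for $f=0$]
Since $p>\theta$, we can build the pools with $J=j_k$. Take the tree of Lemma~\ref{lem:combine} with $\kappa=k$, and choose $u$ with $k^D\delta_u\le\epsilon$. Turn the tree into a pattern by replacing each bottom node labeled $\sigma$ by $[P_\sigma]^u$. Its inner nodes have no public children. Create one instance of this pattern, and discard all concepts that are not its descendants. The result is a module of height $H=h+u+D$.

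By Lemma~\ref{lem:pools}, with probability at least $1-2\epsilon$, the set $B\cap X$ is typical and each of the $k^D$ bottom detectors whose chain is live is active. (For this calculation we extend $B$ at random to the discarded leaves, which does not affect the module.) In that event every marked node of the tree is active, including the root. So the module is reliable, and Lemma~\ref{lem:module} applies.
\end{proof}

\begin{remark}\label{rem:middle}
If $f=0$ and $\pi_K<p\le1-1/j_k$, then the best value of $R(c,p)$ is bounded away from $0$ as well as from $1$. To see this, build the pools with $m_i=s$ for all $i$, ignoring~\eqref{eq:m}. There is then one complete chain $\sigma$, and it is live with probability $\prod_{i<h}p_i^s$. So an instance of $[P_\sigma]^{L-h}$ is active with probability at least $p_h\prod_{i<h}p_i^s$, for every $L\ge h$.
\end{remark}

\section{Optimal Hierarchies for Networks with Feedback}\label{sec:fb}

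Now assume $f>0$ and $p>\pi_K$. A shared concept with many parents is supported as soon as a fixed number of those parents are. We use this to build \emph{helper} concepts that are supported on almost every input. Giving $s$ helpers to each node of the combining tree reduces its arity from $k$ to $K$. This replaces the barrier $1-1/j_k$ by $1-1/j_K$, which is at most $\pi_K$.

\subsection{The Module}

By Corollary~\ref{cor:pi}, we can build the pools with $J=j_K$. Take the tree of Lemma~\ref{lem:combine} with $\kappa=K$, of height $D$. Choose positive integers $\mu$, $w$ and $u$, in this order, so that
\begin{equation}\label{eq:choices}
\mu=\lceil a/f\rceil,\qquad k^w\ge Ds\mu N_h,\qquad 2k^{D+w+1}\delta_u\le\epsilon .
\end{equation}
Put $\lambda=h+u$. The module has four kinds of parts.

\paragraph{Helpers:}
For each level $\ell$ with $\lambda\le\ell<\lambda+D$, create $s$ instances of $[*]^\ell$ and declare them public. Call this set $Z_\ell$.

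\paragraph{The combining pattern:}
In the labeled $K$-ary tree, replace each bottom node labeled $\sigma$ by $[P_\sigma]^u$. Give each inner node of level $\ell+1$ the set $Z_\ell$ as its public children. The result is a pattern $F$ of level $\lambda+D$.

\paragraph{Triggers:}
For each helper $z$, of level $\ell$, and each complete chain $\sigma$, list $\mu$ copies of the pattern
\[\bigl(\{z\};\ [P_\sigma]^{\ell-h},\dots,[P_\sigma]^{\ell-h}\bigr).\]
This list has $Ds\mu N_h\le k^w$ entries. Raise each entry to level $\lambda+D$ by applying $[\cdot]$ as often as needed. Place the results, with repetitions if necessary, at the bottom of a complete $k$-ary tree of height $w$. This gives a pattern $G$ of level $\lambda+D+w$. Its only purpose is to make the triggers descendants of the root.

\paragraph{The root:}
Create one instance of $(\emptyset;[F]^w,\dots,[F]^w,G)$, with $k-1$ copies of $[F]^w$. Discard all concepts that are not its descendants. The result is a module of height $H=\lambda+D+w+1$.

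For each entry of the list above, designate its own instance inside the instance of $G$. We call these instances the \emph{triggers}. Each helper then has $\mu$ triggers as parents for each complete chain.

\subsection{Correctness}

\begin{lemma}\label{lem:fb}
This module is reliable.
\end{lemma}
\begin{proof}
Consider the bottom detectors of the instances of $F$, together with the detectors that are children of triggers. There are at most $(k-1)k^w(K^D+1)\le2k^{D+w+1}$ of them. Each is an instance of some $[P_\sigma]^{u'}$ with $u'\ge u$. By Lemma~\ref{lem:pools} and~\eqref{eq:choices}, with probability at least $1-2\epsilon$, the set $B\cap X$ is typical and each of these detectors whose chain is live is active. Assume that this happens.

\emph{Claim:} Each helper $z$ of level $\ell$ lies in $S(\ell+2)$.

\emph{Proof of Claim:} Since $B\cap X$ is typical, some complete chain $\sigma$ is live. Each of the $\mu$ triggers for $z$ and $\sigma$ has $k-1\ge a$ active children, and so lies in $S(\ell+1)$. These parents contribute $f\mu\ge rk$ to $z$, and $z$ is not a leaf. So $z\in S(\ell+2)$. \emph{End of proof of Claim.}

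We now show by induction on $\ell$ that, in each instance of $F$, every marked node of level $\ell$ lies in $S(\ell+2)$. A marked bottom node is an active detector. A marked inner node of level $\ell+1$ has at least $K-d$ marked children and $s$ helpers, all in $S(\ell+2)$. Since $K-d+s=a$, it lies in $S(\ell+3)$.

By Lemma~\ref{lem:combine}, the top node of each instance of $F$ is marked. So the $k-1\ge a$ instances of $[F]^w$ lie in $S(H+1)$, and the root lies in $S(H+2)$.
\end{proof}

Lemmas~\ref{lem:fb} and~\ref{lem:module} give Part 2 of Theorem~\ref{th:main} for $f>0$. This completes the proof of the theorem.

\section{The Cost of Improving on Trees}\label{sec:cost}

Our hierarchies are deep, and some of their leaves have very many parents. Both features are necessary.

\begin{theorem}\label{th:cost}
In the large-$k$ regime, fix $p$ with $\theta_\infty<p<r$. The following hold for all sufficiently large $k$, with implied constants depending only on $r$, $o$, $f$ and $p$.
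\begin{enumerate}
\item There is a hierarchy with $L=O(k)$, in which each concept has at most $k^{O(k)}$ parents, and $R(c,p)\ge1-2^{-k}$ for every top-level concept $c$.
\item Every hierarchy with $R(c,p)\ge1/2$ for some top-level concept $c$ has $L=\Omega(k)$, and has a leaf with $k^{\Omega(k)}$ parents.
\end{enumerate}
\end{theorem}

\subsection{Upper Bound}

\begin{proof}[Proof of Theorem~\ref{th:cost}, Part 1]
We track the parameters in Sections~\ref{sec:ff} and~\ref{sec:fb}. The integer $J$ is a constant, and $\gamma$ can be taken constant. Since $p>\bar r$, Hoeffding's inequality gives $1-p_1\le e^{-2(p-\bar r)^2K}$. So for large $k$ we may take $h=1$, and then $\delta_0\le1/(2k^2)$. By~\eqref{eq:square}, $\delta_u\le2^{-2^u}$.

Condition~\eqref{eq:m} holds with $m_0=O(k)$. Hence $|X|=m_0=O(k)$, $D=O(k)$ and $N_1=2^{O(k)}$. When $f>0$, we also have $\mu=O(k)$ and can take $w=O(k)$. In both cases the requirement on $u$ is $\delta_u\le k^{-O(k)}$, which is met by some $u=O(\log k)$.

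Thus $H=O(k)$. Apply Lemma~\ref{lem:module} with $L=H+\lceil\log_2k\rceil$. Each level has at most $k^{L+1}$ concepts, which bounds the number of parents.
\end{proof}

\subsection{Lower Bound}

The next lemma holds for every $f$, and its bound does not grow with $L$ once the number of parents is fixed. The counting step uses the moment method of~\cite{SSS95}.

\begin{lemma}\label{lem:parents}
Assume $A\ge2$. Suppose that each leaf has at most $\Delta$ parents, and put
\[i=\min\{L-1,\ \lceil\log_A(2k\Delta)\rceil\}.\]
Then every top-level concept $c$ satisfies
\[R(c,p)\le2e^2\,(K/A)^{i+2}\,g_k(p).\]
\end{lemma}
\begin{proof}
Call a level $1$ node of the private tree $T$ \emph{full} if at least $a$ of its $k$ children are in $B$. Each is full with probability $q=g_k(p)$. By Lemma~\ref{lem:early}, an early node of level $\ell\ge1$ has at least $A^{\ell-1}$ full descendants in $T$.

First suppose that $i=L-1$. If $c$ is supported, then at least $A^i$ of the $K^i$ level $1$ nodes of $T$ are full. Markov's inequality gives $R(c,p)\le(K/A)^iq$.

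Otherwise $A^i\ge2k\Delta$. Put $N=A^{L-1-i}$. A \emph{frame} is a complete $A$-ary subtree of $T$ that runs from $c$ down to level $i+1$. It has $N$ bottom nodes and $(N-1)/(A-1)$ inner nodes. So the number of frames is
\[\binom KA^{(N-1)/(A-1)}\le(eK/A)^{2N}.\]
For a frame $\Phi$, let $V_\Phi$ be the set of $NK^i$ level $1$ nodes of $T$ below its bottom nodes. If $c$ is supported, then by Lemma~\ref{lem:early} some frame consists of early nodes. For that frame, at least $NA^i$ members of $V_\Phi$ are full.

Fix $\Phi$. Let $Y$ count the sequences of $N$ full members of $V_\Phi$ whose sets of children are pairwise disjoint. Nodes with disjoint sets of children are full independently, so
\[\mathbb E[Y]\le(NK^iq)^N.\]
A level $1$ concept has a child in common with at most $k\Delta$ concepts, including itself. So if $NA^i$ members of $V_\Phi$ are full, we can build a sequence one node at a time, with at least $NA^i-Nk\Delta\ge NA^i/2$ choices at each step. In that case $Y\ge(NA^i/2)^N$.

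By Markov's inequality and a union bound over frames,
\[R(c,p)\le\bigl(2e^2(K/A)^{i+2}q\bigr)^N.\]
If the quantity in parentheses is at most $1$, this implies the lemma. If it exceeds $1$, the lemma is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cost}, Part 2]
Let $\Delta$ be the largest number of parents of a leaf. We have $K/A=1/\bar r$ and $g_k(p)\le e^{-2(r-p)^2k}$. If $R(c,p)\ge1/2$, then Lemma~\ref{lem:parents} gives
\[i\ge\frac{2(r-p)^2k-\ln(4e^2)}{\ln(1/\bar r)}-2=\Omega(k).\]
By the definition of $i$, we have $L>i$ and $2k\Delta>A^{i-1}$. Since $A=(r-o)k$, both claims follow.
\end{proof}

\section{Extraneous Inputs}\label{sec:extra}

Theorem 5.4 of~\cite{LM23} says that, in the basic feed-forward network with $o<r$, showing one concept does not trigger another concept of the same level. The case of feedback is left open there. Without noise, it has a short answer.

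\begin{theorem}\label{th:clean}
Assume $o<r$ and $a\ge2$. For every $f\ge0$ and every concept $c'$, the set $\supp_{r,f}(\leaves(c'))$ consists exactly of the descendants of $c'$.
\end{theorem}
\begin{proof}
All descendants of $c'$ are active. Suppose that some other concept is supported, and let $v$ be one that enters at the earliest time $t\ge1$. No parent of $v$ is a descendant of $c'$, so no parent of $v$ is in $S(t-1)$. Hence at least $a\ge2$ children of $v$ are descendants of $c'$.

These children lie on a single level, and $c'$ has only one descendant on its own level. So they are proper descendants of $c'$. Each of them therefore has a parent that is a descendant of $c'$, and so is shared. This contradicts $s<a$.
\end{proof}

Now we add random extraneous inputs. For top-level concepts, the worst case can be found exactly.

\begin{theorem}\label{th:noise}
Assume $o<r\le1-1/k$ and $f\ge0$. Let $c$ and $c'$ be distinct top-level concepts. Let $B$ be the union of $\leaves(c')$ and a $p$-random subset of $C_0$. Then $c$ is supported with probability at most $g_K^L(p)$. For every $L$, there is a hierarchy with such a pair $c,c'$ for which equality holds.
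\end{theorem}
\begin{proof}
All ancestors of a leaf of the private tree of $c$ lie in that tree. So no such leaf is in $\leaves(c')$, and Theorem~\ref{th:private} gives the bound.

For equality, let the top-level concepts other than $c$ be the roots of disjoint complete $k$-ary trees. For each $\ell<L$, choose a set $Z_\ell$ of $s$ descendants of $c'$ of level $\ell$. Let $c$ be the root of a new complete $K$-ary tree, and give each of its nodes of level $\ell+1$ the members of $Z_\ell$ as additional children. Only members of the sets $Z_\ell$ are shared, so the limited-overlap property holds. They are all active, so $c$ is active with probability $g_K^L(p)$.
\end{proof}

So in deep hierarchies, top-level concepts are guaranteed to tolerate extraneous inputs of any density below $\pi_K$, and of no density above it. In the example just given, the false alarm relies on $c'$ being shown. Theorem~\ref{th:main} says when noise alone can do the same damage. With feedback it can at every density above $\pi_K$. Without feedback, the density must also exceed $1-1/j_k$.

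\section{Conclusions}\label{sec:concl}

For $o<r\le1-1/k$, we have found how far overlap and feedback can improve the robustness of top-level concepts to random occlusion. There are two obstructions. The private tree limits every network that meets the recognition specification, and an intersection property places a further limit on feed-forward networks. Our constructions show that there are no others. For large $k$, any constant improvement over trees requires $\Omega(k)$ levels and a leaf with $k^{\Omega(k)}$ parents.

\paragraph{The intermediate range:}
When $f=0$ and $\pi_K<p\le1-1/j_k$, the best recognition probability stays bounded away from both $0$ and $1$ (Remark~\ref{rem:middle}). We have not determined its value.

\paragraph{Other concepts and other inputs:}
Our probabilistic results concern top-level concepts and independent leaves. Lower-level concepts can receive feedback directly, so Theorem~\ref{th:private} does not apply to them. It would be interesting to bound the fraction of them that can be recovered, and to treat occlusion that hides related leaves together.

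\end{document}
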